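# A SHORT PROOF OF THE $L_1$ CONSISTENCY OF VARIABLE KERNEL ESTIMATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a kernel estimate of a density $f$ on $R^d$ in which each of $n$ i.i.d. observations $X_i$ has its own data-dependent smoothing parameter $H_{ni}$. Suppose that $H_{ni}/h_n(X_i)$ tends to one in probability, on average over $i$, where the nonrandom functions $h_n$ satisfy $h_n\to0$, $nh_n^d\to\infty$ and an approximate equicontinuity condition almost everywhere on $\{f>0\}$. We give a short proof that the expected $L_1$ error tends to zero, whatever density is used as kernel. This contains the main theorem of Devroye (1985). It also gives the consistency, for all $f$, of the Breiman-Meisel-Purcell estimate with $k_n\to\infty$ and $k_n/n\to0$. The proof rests on a pointwise lower bound by a kernel estimate with a single smoothing parameter.

*AMS subject classifications.* Primary 62G07; secondary 62G20.

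*Key words and phrases.* Density estimation, $L_1$ consistency, variable kernel estimate, nearest neighbor, Lebesgue point.

## 1. Introduction.

A kernel estimate can be adapted to the local behavior of a density by giving every observation its own smoothing parameter. Let $X_1,\dots,X_n$ be independent random vectors with density $f$ on $R^d$, let $K$ be another density, and put $K_u(x)=u^{-d}K(x/u)$ for $u>0$. We study

$$f_n(x)=\frac1n\sum_{i=1}^n K_{H_{ni}}(x-X_i),\tag{1}$$

where the $H_{ni}=H_{ni}(X_1,\dots,X_n)$ are positive. A leading example is the *variable kernel estimate* of Breiman, Meisel and Purcell (1977), in which $H_{ni}$ is a constant $\alpha>0$ times the distance from $X_i$ to its $k_n$th nearest neighbor among the other observations.

Devroye (1985) gave conditions under which (1) is consistent in $L_1$ for all $f$. His proof, the only earlier one known to us, regularizes the kernel by averaging over cones and passes to an estimate with independent summands. It then bounds the pointwise mean of that estimate from above and below, for well-behaved $f$. The upper bound has to control distant observations with large smoothing parameters. Finally, an embedding argument, which couples samples from two densities, extends the result to all $f$.

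The aim of this note is to show that the cones, the upper bound and the embedding can all be dispensed with. Any two densities $f$ and $g$ satisfy $\int|g-f|=2\int(f-g)_+$, so it is enough to bound the estimate from *below*. For that purpose we may discard any observations we like. Near a given point we keep only those whose smoothing parameters are nearly equal. What remains dominates an ordinary kernel estimate, whose mean and variance are easily handled at the Lebesgue points of an arbitrary $f$.

All functions and sets are taken to be Borel measurable. We write $\lambda$ for Lebesgue measure and $S_{xr}$ for the closed ball with center $x$ and radius $r$. "Almost all $x(f)$" means almost all $x$ with $f(x)>0$. A set $A$ has *density one* at $x$ if $\lambda(S_{xr}\setminus A)=o(r^d)$ as $r\downarrow0$. For $a>1$, the notation $u\approx_a v$ means $1/a\le u/v\le a$.

**THEOREM 1.** *Let $f$ and $K$ be arbitrary densities. Suppose that there are functions $h_n:R^d\to(0,\infty)$, which may depend on $f$, such that*

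$$\frac1n\sum_{i=1}^nP\big(H_{ni}\not\approx_a h_n(X_i)\big)\to0\quad\text{for every }a>1,\tag{2}$$

*and such that the following two conditions hold for almost all $x(f)$. First,*

$$h_n(x)\to0,\qquad nh_n^d(x)\to\infty.\tag{3}$$

*Second, for every $a>1$ there are a set $A$ of density one at $x$ and an integer $n_0$ with*

$$h_n(y)\approx_a h_n(x)\quad\text{for all }y\in A,\ n\ge n_0.\tag{4}$$

*Then*

$$\lim_{n\to\infty}E\int|f_n-f|=0.\tag{5}$$

Taking $A$ to be a ball gives Theorem 1 of Devroye (1985), which we state next. We omit two of his assumptions, namely that $K$ decreases along rays and that $H_{n1}$ is symmetric in its last $n-1$ arguments.

**COROLLARY.** *Let $K$ be any density and let $\mathscr F_0$ be an $L_1$-dense class of densities. Let $h_n:R^d\to[0,\infty)$ be a fixed sequence of functions with $n\inf_xh_n^d(x)\to\infty$. Suppose that for every $g\in\mathscr F_0$ and almost all $x(g)$,*

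$$h_n(x)\to0,\qquad \lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\sup_{y\in S_{x\varepsilon}}\left|\frac{h_n(y)}{h_n(x)}-1\right|=0.\tag{6}$$

*Suppose also that for all $i$,*

$$H_{ni}(X_1,\dots,X_n)=H_{n1}(X_i,X_1,\dots,X_{i-1},X_{i+1},\dots,X_n),\tag{7}$$

*and that for every density $f$ and almost all $x(f)$,*

$$H_{n1}(x,X_2,\dots,X_n)/h_n(x)\to1\quad\text{in probability}.\tag{8}$$

*Then* (5) *holds for every $f$.*

**REMARK 1.** Conditions (7) and (8) imply (2). Indeed, by (7) the $n$ probabilities in (2) are equal. The first of them tends to zero by (8), conditioning on $X_1$, and dominated convergence.

**EXAMPLE 1** (A single smoothing parameter). Let $H_{ni}=H_n$ for all $i$, where $H_n/h_n\to1$ in probability for some numbers $h_n$ with $h_n\to0$ and $nh_n^d\to\infty$. Then (2)–(4) are immediate. Stronger results for this case are in Devroye (1983) and Devroye and Penrod (1984); we do not use them.

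**EXAMPLE 2** (The variable kernel estimate). Here $h_n(x)$ is proportional to $f(x)^{-1/d}$, which may be discontinuous everywhere. Because $A$ need not be a ball, Theorem 1 still applies. We obtain Theorem 3 of Devroye (1985), again with no monotonicity condition on the kernel.

**THEOREM 2.** *Let $f_n$ be the variable kernel estimate, with any $\alpha>0$ and any density $K$. If $k_n\to\infty$ and $k_n/n\to0$, then* (5) *holds for every $f$.*

Several ingredients below are borrowed. The identity for $\int|g-f|$ is the one behind the theorem of Scheffé (1947). The passage from pointwise to $L_1$ convergence of density estimates goes back to Glick (1974) and, for kernel estimates of arbitrary densities, to Devroye and Wagner (1979). From Devroye (1985) we take the bound on the effect of a change of kernel, the idea of comparing $H_{ni}$ with $h_n(X_i)$, and the form of the variance bound. His inequality (16) is the closest precursor of our Lemma 2: it bounds the mean from below for continuous $f$ and kernels that decrease along rays. None of his results is assumed.

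## 2. Proof of Theorem 1.

We use Lebesgue's differentiation theorem (Wheeden and Zygmund, 1977): almost every $x$ is a *Lebesgue point* of $f$, that is,

$$\int_{S_{xr}}|f(y)-f(x)|\,dy=o(r^d)\quad\text{as }r\downarrow0.\tag{9}$$

Replacing $K$ by another density $K'$ moves $f_n$ by at most $\int|K-K'|$ in $L_1$, and the hypotheses do not involve $K$. Since continuous densities with compact support are $L_1$-dense among all densities, we may assume that $K$ is one of them. Fix $a>1$ and define

$$L(z)=\min\{K_t(z):a^{-2}\le t\le a^2\}.$$

Then $0\le L\le K$, so $L$ is bounded and vanishes outside some ball $S_{0c}$. By the continuity of $K$, we have $L\uparrow K$ as $a\downarrow1$, and hence $\int L\uparrow1$. Since $K_u=(K_{u/v})_v$,

$$K_u\ge L_v\quad\text{whenever }a^{-2}\le u/v\le a^2.\tag{10}$$

Let $G_{ni}=H_{ni}$ if $H_{ni}\approx_a h_n(X_i)$, and let $G_{ni}=h_n(X_i)$ otherwise. Denote by $g_n$ the density (1) with $G_{ni}$ in place of $H_{ni}$.

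**LEMMA 1.** $E\int|f_n-g_n|\to0$.

**PROOF OF LEMMA 1.** Each index with $G_{ni}\ne H_{ni}$ contributes at most $2/n$ to $\int|f_n-g_n|$. Now apply (2). ∎

**LEMMA 2.** *For almost all $x(f)$,*

$$\limsup_{n\to\infty}E\big(f(x)-g_n(x)\big)_+\le f(x)\Big(1-\int L\Big).$$

**PROOF OF LEMMA 2.** Let $x$ be a Lebesgue point at which (3) and (4) hold. Take $A$ and $n\ge n_0$ as in (4), and write $h=h_n(x)$. If $X_i\in A$, then $G_{ni}\approx_a h_n(X_i)\approx_a h$. Discarding the other observations and using (10), we get

$$g_n(x)\ \ge\ Z_n:=\frac1n\sum_{i=1}^nI_A(X_i)\,L_h(x-X_i).$$

This is an average of i.i.d. terms with values in $[0,\|L\|_\infty h^{-d}]$. By (3), (9) and the choice of $A$,

$$\Big|EZ_n-f(x)\int L\Big|\le\frac{\|L\|_\infty}{h^d}\left(\int_{S_{x,ch}}|f(y)-f(x)|\,dy+f(x)\,\lambda(S_{x,ch}\setminus A)\right)\to0,$$

and therefore

$$\operatorname{Var}(Z_n)\le\frac{\|L\|_\infty\,EZ_n}{nh^d}\to0.$$

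Thus $Z_n\to f(x)\int L$ in mean square, and

$$E\big(f(x)-g_n(x)\big)_+\le E|f(x)-Z_n|\to f(x)\Big(1-\int L\Big).\qquad∎$$

Since $g_n$ is a density, $E\int|g_n-f|=2\int E(f-g_n)_+$. The last integrand is at most $f$, so Fatou's lemma and the two lemmas give

$$\limsup_{n\to\infty}E\int|f_n-f|\le2\Big(1-\int L\Big).$$

Letting $a\downarrow1$ proves Theorem 1. ∎

**PROOF OF THE COROLLARY.** The functions $h_n$ are positive for large $n$, and (2) holds by Remark 1. At any $x$ satisfying (6), conditions (3) and (4) hold, with $A$ a small ball about $x$. Let $N$ be the set where (6) fails. For every $g\in\mathscr F_0$ we have $\int_Ng=0$, and so $\int_Nf\le\int|f-g|$. As $\mathscr F_0$ is dense, $\int_Nf=0$, and Theorem 1 applies. ∎

## 3. Proof of Theorem 2.

Let $C_d=\lambda(S_{01})$. Define

$$h_n(x)=\alpha\left(\frac{k_n}{nC_df(x)}\right)^{1/d}$$

if $f(x)>0$, and $h_n(x)=1$ otherwise. Condition (7) holds. By Remark 1, it suffices to check (3), (4) and (8) at each Lebesgue point $x$ with $f(x)>0$. Condition (3) is just the assumption on $k_n$.

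For (4), take $A=\{y:a^{-d}\le f(y)/f(x)\le a^d\}$. On $A$ we have $h_n(y)\approx_a h_n(x)$ for all $n$. Off $A$ we have $|f(y)-f(x)|\ge(1-a^{-d})f(x)$, so $A$ has density one at $x$ by (9).

Condition (8) is the pointwise consistency of the nearest neighbor density estimate (Devroye, 1985, Theorem 2). We prove it by the usual binomial count. Fix $t>0$, and let $N_n$ be the number of $X_2,\dots,X_n$ within distance $th_n(x)/\alpha$ of $x$. By (9),

$$\operatorname{Var}(N_n)\le EN_n\sim nf(x)C_d\big(th_n(x)/\alpha\big)^d=t^dk_n.$$

Hence $N_n/k_n\to t^d$ in probability. It follows that

$$P\big(H_{n1}(x,X_2,\dots,X_n)\le th_n(x)\big)=P(N_n\ge k_n)$$

tends to $0$ for $t<1$ and to $1$ for $t>1$. This is (8), and Theorem 2 is proved. ∎

**REMARK 2.** In the Corollary, one sequence $h_n$ serves for all densities, as it does in the embedding argument of Devroye (1985, Lemma 3). His application to the variable kernel estimate, however, lets $h_n$ depend on $f$ and verifies its regularity only for $f\in\mathscr F_0$. The Corollary is false under that reading, which is why we derived Theorem 2 from Theorem 1.

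For a counterexample, let $d=1$, let $K$ be uniform on $[-1,1]$, and let $\mathscr F_0$ consist of the densities with compact support. With $p_n=P(|X_1|>\log n)$, put

$$H_{ni}=n^{-1/4}+n^{-3/4}\,\#\{j\le n:|X_j|>\log n\},\qquad h_n=n^{-1/4}+n^{-3/4}(n-1)p_n.$$

Once $\log n\ge|x|$, the variable $H_{n1}(x,X_2,\dots,X_n)$ has mean $h_n$ and variance at most $n^{-1/2}p_n\le p_nh_n^2$. Since $p_n\to0$, conditions (7) and (8) hold for every $f$. For $f\in\mathscr F_0$ we have $h_n=n^{-1/4}$ eventually, so the remaining conditions hold as well. But for the Cauchy density, $p_n\sim2/(\pi\log n)$ and $h_n\to\infty$. Then $\sup_xf_n(x)\le1/(2H_{n1})\to0$ in probability, and $E\int|f_n-f|\to2$.
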